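\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\E}{E}

\title{A sharp window threshold for inference on the Poisson intensity parameter of Gibbs point processes of finite range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
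\maketitle

\begin{abstract}
We determine how large a window is needed for inference on the Poisson intensity parameter $\beta$ of a Gibbs point process in $\R^d$, $d\ge2$, when only an upper bound $R$ on the interaction range is known. If the data come from a locally stable Gibbs process of finite range which is invariant under isometries, the critical volume is $(1-F(R))^{-1+o(1)}$ as $R\to\infty$, where $F$ is the empty space function. Above it, isolated points and empty balls give a consistent confidence interval which is valid in finite samples. Below it, no valid confidence set is informative, even if the interaction is assumed to be isotropic and pairwise, with a smooth but otherwise unrestricted interaction function. The lower bound comes from an approximation theorem for pairwise interaction processes with prescribed range and prescribed $\beta$. The same theorem bounds the power of every test of the interaction range.
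\end{abstract}

\section{Introduction}

Gibbs point processes are the standard models for patterns of interacting points; see \cite{MW} or \cite{Der}. Such a process in $\R^d$ is specified by its Papangelou conditional intensity $\lambda(u,\bx)$, the rate at which a point occurs at $u$ when the other points form the configuration $\bx$. We write
\begin{equation}\label{eq:model}
\lambda(u,\bx)=\beta\,\widetilde\lambda(u,\bx),\qquad \widetilde\lambda(u,\emptyset)=1,
\end{equation}
and, following Coeurjolly and Morsli \cite{CM}, call $\beta$ the Poisson intensity parameter. They showed that $\beta$ can be estimated when nothing is known about $\widetilde\lambda$ except an upper bound $R$ on its range. Their estimator divides the number of points with no neighbour within distance $R$ by the volume of the set of locations with no point within distance $R$. Its asymptotic variance is at least $\beta/(1-F(R))$, where $1-F(R)$ is the probability that a ball of radius $R$ is empty. This probability typically decays exponentially in $R^d$, so a cautious choice of $R$ discards almost all the data.

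We ask whether this cost belongs to the estimator or to the problem. The question is most interesting for the model which motivated \cite{CM}, the isotropic pairwise interaction process
\begin{equation}\label{eq:pair}
\lambda(u,\bx)=\beta\prod_{v\in\bx\setminus u}g(\|v-u\|),\qquad g=1\text{ on }[R,\infty).
\end{equation}
Here the nuisance parameter is a function of one variable, and one may hope that a method using all the points does much better.

We prove that, without quantitative restrictions on $g$, no method does. Let $d\ge2$, and let the data come from any locally stable Gibbs process of finite range which is invariant under isometries. As $R\to\infty$, there is a sharp threshold at the window volume
\[
(1-F(R))^{-1+o(1)}
\]
(Theorem~\ref{thm:threshold}). Below it, a confidence set which is valid for the model \eqref{eq:pair} contains any given wrong value of $\beta$ with, asymptotically, at least its nominal probability. Above it, the estimator of \cite{CM} is consistent, and so is a confidence interval which is valid in finite samples for the whole model \eqref{eq:model}. Thus the assumption of an isotropic pairwise interaction does not change the exponent. We need neither mixing nor uniqueness of the Gibbs measure.

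The lower bound follows from an approximation result (Theorem~\ref{thm:approx}). Fix $\beta$ and $R$, and take any point process which is invariant under isometries and has local densities. Then a process of the form \eqref{eq:pair} reproduces the probabilities of finitely many given events in a window. The error is controlled by the volume of the window times the probability that a region slightly smaller than a ball of radius $R$ is nearly empty. In particular the window may be exponentially larger than the range. This also limits what the data can say about the range, which is selected in \cite{CM} by a heuristic change point method.

These results are related to three lines of work.

First, nonparametric estimation of $g$ goes back to \cite{DGS}, and a series estimator with an asymptotic theory is given in \cite{BCC}. The identity behind the estimator of \cite{CM} also underlies the fact that the $J$-function of \cite{vLB} is constant beyond the range. These works construct procedures, whereas we bound the performance of all procedures.

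Second, impossibility theorems for large nonparametric models begin with \cite{BS}. The closest in spirit is the result of Shah and Peters \cite{SP} on conditional independence. As they do, we hide information in the fine digits of the observations. In our setting the hiding must be done by a single radial function of fixed range, for all Gibbs measures at once, and it is possible only up to a critical sample size.

Third, the design of radial potentials which produce a target structure is a theme of statistical physics; see the review \cite{Tor}. Cohn and Kumar \cite{CK} use potential wells at the distances of a finite configuration to make it a ground state, and we use wells in the same way. We also use the fact that a generic configuration is determined by its unlabeled distances, due to Boutin and Kemper \cite{BK} and developed in \cite{GGTZ}. The main new step is a choice of well depths, of both signs, which controls an infinite system with a range much shorter than the target, although the target may have holes of radius almost $R$.

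Section~\ref{sec:background} contains the notation, the models and the assumptions. The results are stated in Section~\ref{sec:results}. The two theorems are proved in Appendices~\ref{app:threshold} and~\ref{app:approx}, with the help of two lemmas given in Appendix~\ref{app:aux}.

\section{Background and assumptions}\label{sec:background}

\subsection{Basic definitions and tools}

Throughout, $d\ge2$. Let $\Omega$ be the space of locally finite subsets of $\R^d$. We write $\bx_A=\bx\cap A$, $n(\bx)$ for the number of points of $\bx$, and $|A|$ for the volume of $A$. The closed ball with centre $u$ and radius $\varrho$ is $B(u,\varrho)$, and $B_\varrho=B(0,\varrho)$.

The law of a point process $\bX$ is called \emph{invariant} if it is preserved by all isometries of $\R^d$, reflections included. It has \emph{local densities} if, for every bounded Borel set $A$, the law of $\bX_A$ is absolutely continuous with respect to that of a Poisson process.

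The process is Gibbs with conditional intensity $\lambda$ if it satisfies the Georgii--Nguyen--Zessin (GNZ) formula
\begin{equation}\label{eq:gnz}
\E\sum_{u\in\bX}f(u,\bX\setminus u)=\E\int_{\R^d}f(u,\bX)\lambda(u,\bX)\,\dd u
\end{equation}
for all measurable $f\ge0$. An equivalent description \cite{NZ} is that, given $\bX_{A^c}=\by$ with $A$ bounded, the law of $\bX_A$ is obtained by normalizing the terms of the partition function
\begin{equation}\label{eq:Z}
Z_A(\by)=\sum_{n\ge0}\frac1{n!}\int_{A^n}\prod_{i=1}^n\lambda\big(u_i,\by\cup\{u_1,\dots,u_{i-1}\}\big)\,\dd u_1\cdots\dd u_n .
\end{equation}
In particular $A$ is empty with conditional probability $1/Z_A(\by)$. All our conditional intensities are translation invariant. We say that $\lambda$ has range $R$ if $\lambda(u,\bx)=\lambda(u,\bx_{B(u,R)})$. It is locally stable if it is bounded on the configurations which the model allows.

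\subsection{The two models}

Let $\cM(\beta,R)$ be the set of stationary Gibbs laws whose conditional intensity satisfies \eqref{eq:model} and has range $R$. This is the model of \cite{CM}.

Let $\cG_R$ be the set of $C^\infty$ functions $g:[0,\infty)\to[0,\infty)$ which vanish near $0$ and equal $1$ on $[R,\infty)$. For $g\in\cG_R$, let $\cP(\beta,g)$ be the set of invariant Gibbs laws with conditional intensity \eqref{eq:pair}. The hard core makes this model locally stable. The set $\cP(\beta,g)$ is not empty, since a stationary Gibbs law exists \cite{Rue} and can be averaged over the orthogonal group. We put
\[
\cP(\beta,R)=\bigcup_{g\in\cG_R}\cP(\beta,g)\subset\cM(\beta,R).
\]

A confidence set $I$ has \emph{level $1-\alpha$ in the pairwise model of range $R$} if $P(\beta\in I)\ge1-\alpha$ for all $\beta>0$ and $P\in\cP(\beta,R)$. The level in the \emph{full model} is defined in the same way with $\cM(\beta,R)$. We prove the lower bound in the pairwise model and the upper bound in the full model, so both hold for every model in between.

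\subsection{Main assumptions and discussion}

We denote by $Q$ the law of the data, and set $F(R)=Q(\bX\cap B_R\neq\emptyset)$. Two assumptions are used.

(a) $Q$ is invariant and has local densities.

(b) $Q$ is an invariant Gibbs law whose conditional intensity $\lambda^\star$ is locally stable, has a finite range $R^\star$, and satisfies $\lambda^\star(u,\emptyset)=\beta^\star>0$.

Assumption (b) implies (a). It covers the Poisson process and the invariant Strauss, hard core, piecewise Strauss, triplets, Geyer and area-interaction processes, with or without phase transition. Assumption (a) also covers invariant Cox processes driven by a locally integrable random intensity. It covers the perturbed lattice as well, which has one uniform point in each cell of a unit grid with uniformly random position and orientation.

No bound is imposed on $g$ or on its derivatives, in keeping with the aim of leaving the interaction unspecified. This matters: the functions that we construct have many high and narrow peaks. We make no claim about smaller classes, such as inhibitory interactions or a fixed ball of smooth functions.

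\section{Inference on $\beta$ and on the range}\label{sec:results}

\subsection{A confidence interval valid in finite samples}

Suppose that $\bX$ is observed in a cube $\Lambda$, and let $\Lambda^-=\{u:B(u,R)\subset\Lambda\}$. The estimator of \cite{CM} is $\widehat\beta=N/V$, where
\[
N=\sum_{u\in\bX_{\Lambda^-}}\ind\big((\bX\setminus u)\cap B(u,R)=\emptyset\big),\qquad
V=\int_{\Lambda^-}\ind\big(\bX\cap B(u,R)=\emptyset\big)\,\dd u .
\]
A discrete version, in the spirit of Besag's coding method \cite{Bes}, has an exact conditional law. Call $u\in(2R+3)\Z^d$ a \emph{site} if $B(u,R+1)\subset\Lambda$. A site is \emph{vacant} if $\bX\cap B(u,R+1)$ is empty. It is \emph{occupied} if this set consists of one point, lying in $B(u,1)$. Let $V^\circ$ and $N^\circ$ be the numbers of vacant and occupied sites. Put $\vartheta(\beta)=\beta|B_1|/(1+\beta|B_1|)$ and, for $\alpha\in(0,1)$,
\[
\widehat I=\Big\{\beta>0:\ \big|N^\circ-(N^\circ+V^\circ)\vartheta(\beta)\big|^2\le\frac{N^\circ+V^\circ}{4\alpha}\Big\}.
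\]

\begin{proposition}\label{prop:binom}
Under any $P\in\cM(\beta,R)$, the law of $N^\circ$ given $N^\circ+V^\circ$ is binomial with success probability $\vartheta(\beta)$. Hence $\widehat I$ has level $1-\alpha$ in the full model of range $R$.
\end{proposition}

\begin{proof}
Let $u$ be a site and let $E$ be an event determined by $\bX$ outside $B(u,R+1)$. If $u$ is vacant, then $\lambda(v,\bX)=\beta$ for all $v\in B(u,1)$. So \eqref{eq:gnz} gives
\[
P(E,\ u\text{ occupied})=\beta|B_1|\,P(E,\ u\text{ vacant}).
\]
The balls around different sites are disjoint. Therefore, given the set of sites which are vacant or occupied, these sites are occupied independently with probability $\vartheta(\beta)$. Chebyshev's inequality gives the level.
\end{proof}

\subsection{The threshold}

We now fix $Q$, and let the bound $R$ and the window grow together.

\begin{theorem}\label{thm:threshold}
Let $d\ge2$ and assume (b). There is $\psi\in(0,\infty)$, the pressure of the model, such that $1-F(R)=\exp\{-\psi|B_R|+o(R^d)\}$. Let $\alpha,\delta\in(0,1)$, and suppose that $\bX$ is observed in a cube $\Lambda_R$. The following statements hold as $R\to\infty$.

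\noindent(i) Suppose that $|\Lambda_R|\le(1-F(R))^{-(1-\delta)}$. For all events $E_R$ determined by $\bX_{\Lambda_R}$ and all $\beta_R>0$, there are $P_R\in\cP(\beta_R,R)$ with $P_R(E_R)-Q(E_R)\to0$. Consequently, confidence sets $I_R$ of level $1-\alpha$ in the pairwise model of range $R$ satisfy
\[
\liminf_{R\to\infty}\ \inf_{\beta>0}\ Q(\beta\in I_R)\ge1-\alpha .
\]

\noindent(ii) Suppose that $|\Lambda_R|\ge(1-F(R))^{-(1+\delta)}$. Then $\widehat\beta$ and both endpoints of $\widehat I$ converge to $\beta^\star$ in $Q$-probability.
\end{theorem}

Part (i) concerns the given law $Q$, and not a least favourable one. It applies for instance to the Poisson process, for which $\psi=\beta^\star$. It also applies to point estimators. Below the threshold, take an estimator which converges to $\beta^\star$ under $Q$, and any $\beta\neq\beta^\star$. Then the estimator converges to the wrong value $\beta^\star$ along some laws $P_R\in\cP(\beta,R)$.

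\subsection{Approximation at a fixed range}

Given $\eta\in(0,1)$ and integers $\nu,k\ge1$, define
\[
q_R(Q)=\sup_A\,Q\big(n(\bX_A)\le k\big),
\]
where $A$ runs over the finite unions of cells of the grid $(R/\nu)\Z^d$ such that $|A|\ge(1-\eta)|B_R|$.

\begin{theorem}\label{thm:approx}
Let $d\ge2$ and $\eta\in(0,1)$. There are $\nu$, $k$ and $C_0$, depending only on $d$ and $\eta$, with the following property. Assume (a), let $W$ be a bounded Borel set, and let $\varphi_1,\dots,\varphi_J:\Omega\to[0,1]$ be measurable functions of $\bx_W$. For all $\beta,R,\varepsilon>0$ there is $g\in\cG_R$ such that every $P\in\cP(\beta,g)$ satisfies
\[
\max_{i\le J}\big|\E_P\varphi_i-\E_Q\varphi_i\big|\le C_0\,\frac{|W|}{R^d}\,q_R(Q)+\varepsilon .
\]
\end{theorem}

The error bound does not depend on $\beta$, and no continuity is required of the $\varphi_i$. The function $g$ does depend on them. Taking for $\varphi_1$ a test and letting $\varepsilon\to0$, we obtain the following.

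\begin{corollary}\label{cor:test}
Assume (a). Consider a test based on $\bX_W$ which has level $\alpha$ on $\cP(\beta,R)$ for at least one $\beta$. Its power against $Q$ is at most $\alpha+C_0|W|R^{-d}q_R(Q)$.
\end{corollary}

This covers every test of the hypothesis that $\bX$ is Gibbs with range $R$, and every test of the model \eqref{eq:pair}. We give two examples.

For an invariant Cox process whose random intensity is at least $\rho>0$, the quantity $q_R(Q)$ is at most the probability that a Poisson variable of mean $(1-\eta)\rho|B_R|$ does not exceed $k$. Take $\eta<\delta$. On windows of volume at most $e^{(1-\delta)\rho|B_R|}$, the power is then at most $\alpha+o(1)$ as $R\to\infty$. This is uniform over all such Cox processes, however far their dependence extends.

For the perturbed lattice, $q_R(Q)=0$ once $R$ is large enough. For such $R$, no test has power above its level, whatever the size of the window.

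\appendix

\section{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

Since $1-F(R)=\E_Q[1/Z_{B_R}(\bX_{B_R^c})]$, the first statement follows from Lemma~\ref{lem:pressure}.

(i) We use Theorem~\ref{thm:approx} with $\eta=\delta/2$. In the definition of $q_R(Q)$ it is enough to consider sets $A$ with the smallest allowed number of cells, and this number does not depend on $R$. If $\bar\lambda$ bounds $\lambda^\star$, then \eqref{eq:Z} and Lemma~\ref{lem:pressure} give, uniformly in such $A$,
\[
Q\big(n(\bX_A)\le k\mid\bX_{A^c}\big)\le\frac{(1+\bar\lambda|A|)^k}{Z_A(\bX_{A^c})}\le\exp\{-(1-\delta/2)\psi|B_R|+o(R^d)\}.
\]
Hence $|\Lambda_R|R^{-d}q_R(Q)\to0$. Theorem~\ref{thm:approx} with $\varphi_1=\ind_{E_R}$ and $\varepsilon=1/R$ provides $P_R$. For the consequence, take $E_R=\{\beta_R\in I_R\}$, where $\beta_R$ attains the infimum up to $1/R$.

(ii) For $R\ge R^\star$ we have $Q\in\cM(\beta^\star,R)$. Put $\zeta_R=|\Lambda_R|(1-F(R))$, which grows at least exponentially in $R^d$. The number of sites is of order $|\Lambda_R|R^{-d}$. By Lemma~\ref{lem:pressure}, given $\bX$ outside $B(u,R+1)$, the site $u$ is vacant with probability at least $\exp\{-\psi|B_R|-o(R^d)\}$. So $V^\circ$ stochastically dominates a binomial variable of mean $\zeta_Re^{-o(R^d)}$, and
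\[
Q\big(V^\circ\ge\zeta_R^{3/4}\big)\to1 .
\]
By Proposition~\ref{prop:binom}, $N^\circ/(N^\circ+V^\circ)\to\vartheta(\beta^\star)$ in probability. The statement on $\widehat I$ follows.

For $\widehat\beta$, let $\gamma(u,v)$ be the probability that $B(u,R)$ and $B(v,R)$ are both empty. Let $\Sigma$ be the integral of $\gamma$ over the pairs $u,v\in\Lambda^-$ with $\|u-v\|>R$. The GNZ formula gives $\E N^2=\beta^\star\E V+{\beta^\star}^2\Sigma$ and $\E NV=\beta^\star\Sigma$. Therefore, as in the variance computation of \cite{CM},
\[
\E(N-\beta^\star V)^2=\beta^\star\E V+{\beta^\star}^2(\E V^2-\Sigma)\le\beta^\star(1+\beta^\star|B_R|)\,\zeta_R .
\]
Since $V\ge|B_1|V^\circ$, we get $\widehat\beta-\beta^\star=O(R^{d/2}\zeta_R^{-1/4})$ in probability. \qed

\section{Proof of Theorem~\ref{thm:approx}}\label{app:approx}

We first build a large finite pattern, the template, whose local statistics are close to those of $Q$. We then attach weights to its distances below $R$. Among the processes using only these distances, those of nearly maximal weight are shown to consist mostly of large pieces of the template. Finally we turn the weights into a function $g$ and control the thermal fluctuations.

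\subsection{The template}

For an integer $\nu$, put
\[
r=R/\nu,\qquad a=r\sqrt d,\qquad R'=R-5a,\qquad m=\lfloor|B_{R'}|/r^d\rfloor,\qquad\ell=mr .
\]
We fix $\nu=\nu(d,\eta)$ so large that $R'>0$, $\ell\ge R$ and $mr^d\ge(1-\eta)|B_R|$. Then $m$ depends only on $d$ and $\eta$.

\emph{Cells} and \emph{blocks} are the half-open cubes of the grids $r\Z^d$ and $\ell\Z^d$. A cell has diameter $a$. For a block $b$, let $b^j$ be the concentric cube of side $(2j+1)\ell$. An integer $K\ge d+3$, depending only on $d$ and $\eta$, is fixed in Proposition~\ref{prop:order}, and we set $k=mK$. For a given configuration, a cell is \emph{dense} if it contains at least $K$ points, and \emph{sparse} otherwise.

Let $\varphi=(\varphi_1,\dots,\varphi_J)$, let $|\cdot|$ be the maximum norm on $\R^J$, and choose $M_0$ with $W\subset B_{M_0}$. Using the Haar probability measure on the orthogonal group, define
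\[
\Phi(u,\bx)=\int\varphi\big(O(\bx-u)\big)\,\dd O .
\]
This depends only on $\bx\cap B(u,M_0)$, and $\Phi(Tu,T\bx)=\Phi(u,\bx)$ for every isometry $T$. Under any invariant law, $\E\Phi(u,\bX)=\E\varphi$. For a finite set $\bp$ and $\xi\in(\R^d)^{\bp}$, write $\bp+\xi=\{v+\xi_v:v\in\bp\}$ and $\|\xi\|=\max_v\|\xi_v\|$.

\begin{lemma}\label{lem:template}
Let $\Delta=C_0|W|R^{-d}q_R(Q)$, for a suitable $C_0=C_0(d,\eta,K)$. There are $M$ and $n_0$ such that, for arbitrarily large multiples $L$ of $\ell$, the cube $\Gamma=[0,L)^d$ contains a finite set $\bp$ with the following properties.
\begin{itemize}
\item[(T1)] The coordinates of the points of $\bp$ are algebraically independent over $\mathbb Q$.
\item[(T2)] Each block contains at most $n_0$ points of $\bp$, and each cube $b^4\subset\Gamma$ contains fewer than $m$ sparse cells.
\item[(T3)] If $B(z,M)\subset\Gamma$, the mean of $\Phi(\cdot,\bp)$ over $B(z,M)$ is within $\Delta+\varepsilon$ of $\E_Q\varphi$.
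\item[(T4)] The mean of $\omega(\xi)=\int_{\R^d}|\Phi(u,\bp+\xi)-\Phi(u,\bp)|\,\dd u$ over $\{\|\xi\|\le\delta\}$ tends to $0$ as $\delta\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
Draw $\bX$ from $Q$. Add $K$ independent uniform points to each sparse cell which lies in some cube $b^4$ with at least $m$ sparse cells. A given cell receives points with probability at most $9^d\binom{(9m)^d}{m}q_R(Q)$. Hence a given set of volume $|W|$ receives a point with probability at most $\Delta$, where $C_0=K(9\nu)^d\binom{(9m)^d}{m}$.

Restrict the result to $\Gamma_1=[0,L_1)^d$, where $L_1$ is a multiple of $\ell$. Add $K$ uniform points to each cell of $\Gamma_1$ within distance $9\ell$ of its boundary, and call the resulting pattern $\mathbf Y$. The \emph{core} of $\Gamma_1$ is its part at distance more than $10\ell+M_0$ from the boundary. For $u$ in the core, $|\E\Phi(u,\mathbf Y)-\E_Q\varphi|\le\Delta$. Take $L_1$ so large that the core fills a fraction at least $1-\varepsilon/4$ of $\Gamma_1$.

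Tile a larger cube $\Gamma_2$ with translates of $\Gamma_1$ carrying independent copies of $\mathbf Y$. Consider the event that the mean of $\Phi$ over the union of the cores is within $\Delta+\varepsilon/2$ of $\E_Q\varphi$, and that there are at most $n_0$ points in total. By the law of large numbers, it has positive probability if $\Gamma_2$ and then $n_0$ are large. Finally, tile $\Gamma$ with translates of $\Gamma_2$ carrying independent copies of this pattern conditioned on that event. Let $\bp$ be their union.

Property (T2) holds by construction, because a cube $b^4$ which meets two translates of $\Gamma_1$ has no sparse cell. Property (T3) holds once $M$ is so large that the translates of $\Gamma_2$ inside any ball of radius $M$ fill a fraction at least $1-\varepsilon/4$ of it.

Given its cardinality $n$, the randomly ordered set $\bp$ has a density on $(\R^d)^n$. So (T1) holds almost surely. For each $u$, almost every point of $(\R^d)^n$ is a Lebesgue point of $\Phi(u,\cdot)$. By Fubini's theorem, $\bp$ is almost surely a Lebesgue point for almost every $u$. Dominated convergence then gives (T4).
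\end{proof}

From now on, dense and sparse refer to the template $\bp$. A block $b$ is \emph{interior} if $b^4\subset\Gamma$. Two distinct cells are \emph{linked} if their distance is at most $R'$. The next lemma is where the volume $|B_R|$ enters.

\begin{lemma}\label{lem:connected}
For each interior block $b$, there is a set $\mathcal V_b$ of dense cells of $b^4$ which is connected by links and contains all dense cells of $b^3$. Every $u\in b^2$ is within distance $R'$ of a cell of $\mathcal V_b$.
\end{lemma}

\begin{proof}
The set $b^4\setminus b^3$ consists of $m$ concentric shells, each one cell thick. By (T2), one of them has no sparse cell. Let $\mathcal V_b$ consist of the dense cells in this shell or enclosed by it. The shell is connected since $d\ge2$.

Suppose that some component of $\mathcal V_b$ does not contain the shell, and let $A$ be the union of its cells. Then $A+B_{R'}$ is enclosed by the shell, and $(A+B_{R'})\setminus A$ is covered by sparse cells. By the Brunn--Minkowski inequality, this set has volume at least $|B_{R'}|\ge mr^d$. This contradicts (T2). Similarly, for $u\in b^2$, the ball $B(u,R')\subset b^3$ cannot be covered by sparse cells.
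\end{proof}

\subsection{The weights}

In this subsection, $C$ denotes constants which depend only on $d$ and $\eta$, and not on $K$.

Mark $K$ points of $\bp$ in each dense cell. For $S\subset\bp$, let $\mu_i$ be the fraction of the marked points of cell $i$ which belong to $S$. Let $b$ be an interior block, and let $\mathcal E_b$ be the set of linked pairs in $\mathcal V_b$, of cardinality $e_b\le C$. For each $v\in\bp_b$, choose a cell of $\mathcal V_b$ within distance $R'$ of $v$, and a marked point $v^*\ne v$ in it. Define
\[
f_b(S)=\frac1{2e_b}\sum_{\{i,j\}\in\mathcal E_b}\big[\mu_i+\mu_j-K(\mu_i-\mu_j)^2\big]
+\frac1{K\,n(\bp_b)}\sum_{v\in\bp_b}\ind(v\in S,\ v^*\in S).
\]
With $n_i=K\mu_i$ we have
\[
\mu_i+\mu_j-K(\mu_i-\mu_j)^2=\frac2K\Big[n_in_j-\binom{n_i}2-\binom{n_j}2\Big].
\]
Thus $f_b(S)=\sum_{e\subset S}w_b(e)$ is a sum over pairs $e$, with $|w_b(e)|\le2/K$. There is no one-point term, and this is what allows $\beta$ to be prescribed. If $w_b(e)\neq0$, then $e\subset b^4$, the length of $e$ is at most $R-3a$, and at least one end of $e$ is a marked point in a cell of $\mathcal V_b$.

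Put $s_0=1+1/K$. The function $f_b$ has two properties.
\begin{itemize}
\item[(F1)] $f_b(S)\le f_b(\bp)=s_0$, and $f_b(S)\le s_0-1/(Kn_0)$ unless $\bp_b\subset S$.
\item[(F2)] If some cell of $\mathcal V_b$ has fewer than $d+3$ marked points in $S$, then $f_b(S)\le C/K$.
\end{itemize}
The first is immediate. For the second, let $y=\max\mu_i-\min\mu_i$ over $\mathcal V_b$. By Lemma~\ref{lem:connected} and the Cauchy--Schwarz inequality along a path, $\sum_{\mathcal E_b}(\mu_i-\mu_j)^2\ge y^2/e_b$. Hence
\[
f_b(S)\le\frac{d+3}K+y-\frac{Ky^2}{2e_b^2}\le\frac{d+3+e_b^2/2}K .
\]

Let $D$ be the set of distances in $\bp$ which are smaller than $R$. By (T1), each $\rho\in D$ is the length of exactly one pair $e$, and we set $w(\rho)=\sum_bw_b(e)$. Extend $w$ to a smooth function with compact support in $(0,R)$ which is constant near each point of $D$. For a stationary law $P$ with a hard core, let
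\begin{equation}\label{eq:score}
s(P)=\frac12\E_P\sum_{u\in\bX\cap[0,1]^d}\ \sum_{v\in\bX\setminus u}w(\|u-v\|).
\end{equation}

Call a configuration \emph{admissible} if all its distances lie in $D\cup[R,\infty)$. Let $G(\varrho,\delta)$ be the set of $\bx$ for which there are an isometry $T$ and displacements $\xi$ with $\|\xi\|\le\delta$ such that
\begin{equation}\label{eq:G}
B_\varrho\subset T\Gamma\qquad\text{and}\qquad\bx\cap B_\varrho=T(\bp+\xi)\cap B_\varrho .
\end{equation}
This set is a projection of a Borel set, so it is universally measurable.

\begin{proposition}\label{prop:order}
One can choose $K=K(d,\eta)$ so that, for every $\varrho\ge\ell\sqrt d$ and every stationary law $P$ carried by admissible configurations,
\[
1-P\big(G(\varrho,0)\big)\le Kn_0|B_{2\varrho}|\,\big(s_0\ell^{-d}-s(P)\big).
\]
\end{proposition}

\begin{proof}
Fix an admissible $\bx$. By Lemma~\ref{lem:rigid}, a subset of $\bx$ with at least $d+3$ points and diameter less than $R$ lies in $T\bp$ for exactly one isometry $T$.

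\emph{Step 1: rich and poor points.} Call $z\in\bx$ \emph{rich} if $B(z,a)$ contains at least $d+3$ points of $\bx$, and \emph{poor} otherwise. A set of diameter at most $a$ contains at most $d+2$ poor points. For a rich point $z$, let $T_z$ be the isometry with $\bx\cap B(z,a)\subset T_z\bp$. Applying Lemma~\ref{lem:rigid} to the points in $B(z,a)\cup B(z',a)$, we obtain:
\begin{equation}\label{eq:rich}
\begin{gathered}
\text{if $z$ is rich, $z'\in\bx$ and $\|z-z'\|\le R-3a$, then $z'\in T_z\bp$;}\\
\text{if $z'$ is also rich, then $T_{z'}=T_z$.}
\end{gathered}
\end{equation}

\emph{Step 2: bonds and frames.} A \emph{bond} is a couple $(\{z,z'\},b)$, where $z,z'\in\bx$ and $\|z-z'\|$ is the length of a pair $e$ with $w_b(e)\neq0$. Its weight is $w_b(e)$. Thus $s(P)$ is the mean weight of the bonds per unit volume.

A \emph{frame} is a couple $(T,b)$ made of an isometry and a block. If a bond has a rich end $z$, then $\{z,z'\}=T_ze$ by \eqref{eq:rich}, and we assign the bond to the frame $(T_z,b)$. By \eqref{eq:rich}, the choice of the rich end does not matter. A bond with two poor ends is \emph{loose}. The weight of a frame is the total weight of its bonds.

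A frame $(T,b)$ is \emph{solid} if $b$ is interior and every cell of $\mathcal V_b$ has at least $d+3$ marked points in $T^{-1}\bx$. The images under $T$ of all these points are then rich, with isometry $T$. A solid frame is \emph{complete} if $T\bp_b\subset\bx$.

Let $b$ be interior. Let $S$ be the set of $v\in\bp$ such that $Tv$ belongs to $\bx$ and is either poor, or rich with isometry $T$. The bonds of $(T,b)$ correspond to the pairs $e\subset S$ with $w_b(e)\ne0$ whose images have at least one rich end. Since $T(b^4)$ contains at most $C$ poor points, the weight of $(T,b)$ differs from $f_b(S)$ by at most $C/K$. By (F2), a frame which is not solid has weight at most $C/K$.

In a solid frame, each such pair $e$ has a marked end whose image is rich. So the weight equals $f_b(S)$. By (F1) it is at most $s_0$, and at most $s_0-1/(Kn_0)$ unless the frame is complete.

\emph{Step 3: solid frames exclude each other.} Let $(T,b)$ be solid. By Lemma~\ref{lem:connected}, each location in $T(b^2)$ is within distance $R'+a$ of a rich point with isometry $T$. By \eqref{eq:rich},
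\begin{equation}\label{eq:exclusive}
\bx\cap T(b^2)\subset T\bp .
\end{equation}
Let $(T',b')$ also be solid, and suppose that $u\in T'(b')\cap T(b^1)$. Some cell of $\mathcal V_{b'}$ is mapped by $T'$ into $B(u,R'+a)\subset T(b^2)$. It provides $d+3$ points of $\bx$ which lie in both $T'\bp$ and $T\bp$. Hence $T'=T$ by Lemma~\ref{lem:rigid}.

This has two consequences. The \emph{tiles} $T(b)$ of distinct solid frames are disjoint. Moreover, if $(T,b)$ is solid, $b'\subset b^1$ and $(T,b')$ is not solid, then $T(b')$ meets no such tile.

Let $\Xi$ and $\Xi_0$ be the unions of the tiles of the solid frames and of the complete frames, respectively. For $z\in\R^d$ and $\varrho\ge\ell\sqrt d$, we claim:
\begin{equation}\label{eq:spread}
\begin{gathered}
\text{if $|B(z,2\varrho)\setminus\Xi|<\ell^d$, there is an isometry $T$ such that}\\
\text{$(T,b)$ is solid whenever $T(b)$ meets $B(z,\varrho)$.}
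\end{gathered}
\end{equation}
Indeed, $B(z,\varrho)$ meets the tile of some solid frame, which defines $T$. The cubes $T(b)$ meeting $B(z,\varrho)$ form a connected family inside $B(z,2\varrho)$. If their frames were not all solid, one of these cubes would be disjoint from $\Xi$, which is impossible. If moreover $|B(z,2\varrho)\setminus\Xi_0|<\ell^d$, all these frames are complete, since tiles are disjoint.

\emph{Step 4: counting defects.} A \emph{defect} is either a loose bond, or a frame which has a bond but is not solid. Locate a loose bond at one of its ends, and such a frame at a rich end of one of its bonds, always choosing the first in lexicographic order.

At most $C$ defects are located in any ball of radius $\ell$. This is because the number of poor points nearby is bounded, rich points within distance $a$ share their isometry, and a point of $\bp$ lies in at most $9^d$ cubes $b^4$.

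Let $\varrho_0=9\ell\sqrt d$. A defect located at $z$ satisfies $|B(z,2\varrho_0)\setminus\Xi|\ge\ell^d$. To see this, suppose the contrary, take $T$ from \eqref{eq:spread}, and let $(\{z,z'\},b)$ be the bond in question. By \eqref{eq:exclusive}, $z,z'\in T\bp$. So $\{z,z'\}=Te$, where $w_b(e)\neq0$ and $e\subset b^4$. Hence $T(b)$ meets $B(z,\varrho_0)$, and $(T,b)$ is solid. One end of $Te$ is then rich with isometry $T$. So the bond is assigned to the solid frame $(T,b)$, a contradiction.

\emph{Step 5: conclusion.} Put $\theta=P(0\notin\Xi)$ and $\theta_0=P(0\notin\Xi_0)$. By Step 4 and Campbell's formula, the intensity $\iota$ of the defects satisfies
\[
\iota\,\ell^d\le\E_P\big[\ind(0\notin\Xi)\ \#\{\text{defects located in }B_{2\varrho_0}\}\big]\le C\theta .
\]
The solid frames have intensity $(1-\theta)\ell^{-d}$. Those which are not complete have intensity $(\theta_0-\theta)\ell^{-d}$. By Step 2,
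\[
\ell^ds(P)\le s_0(1-\theta)-\frac{\theta_0-\theta}{Kn_0}+\frac{C\theta}K .
\]
We now fix $K\ge\max(2C,d+3)$, and get $\theta_0\le Kn_0(s_0-\ell^ds(P))$.

By Markov's inequality, $|B_{2\varrho}\setminus\Xi_0|<\ell^d$ outside an event of probability at most $|B_{2\varrho}|\ell^{-d}\theta_0$. In that case $B_\varrho$ is covered by the tiles of complete frames with a common isometry. By \eqref{eq:exclusive}, $\bX\in G(\varrho,0)$.
\end{proof}

\subsection{The interaction function}

From now on, constants may depend on the template and on $\beta$. Choose a smooth $U\ge0$ on $[0,\infty)$ whose zero set is $D\cup[R,\infty)$, with $U(\rho)=(\rho-\rho_0)^2$ near each $\rho_0\in D$. By Taylor's formula, $U$ is at most a constant times the squared distance to its zero set. Choose a smooth $\chi$ with values in $[0,1]$, equal to $0$ on $[0,\frac13\min D]$ and to $1$ on $[\frac12\min D,\infty)$. For $t,\kappa\ge0$ set
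\[
g_{t,\kappa}=\chi\,\exp(tw-\kappa^2U)\in\cG_R .
\]
Let $h(P)$ be defined as in \eqref{eq:score}, with $U$ in place of $w$. The total weight of the template is $s_0(L/\ell-8)^d$. We put
\[
s_L=\frac{s_0(L/\ell-8)^d}{(L+R)^d},
\]
which tends to $s_0\ell^{-d}$ as $L\to\infty$.

\begin{lemma}\label{lem:thermo}
There is $C_1$ with the following property. For each $\tau>0$ there is a sequence $\kappa_j\to\infty$ such that all sequences $P_j\in\cP(\beta,g_{\tau j,\kappa_j})$ satisfy
\[
\liminf_js(P_j)\ge s_L-C_1/\tau\qquad\text{and}\qquad\sup_j\kappa_j^2h(P_j)<\infty .
\]
\end{lemma}

\begin{proof}
Let $\psi(t,\kappa)$ be the pressure of the model $(\beta,g_{t,\kappa})$, given by Lemma~\ref{lem:pressure}. Because of the hard core, $0\le\psi(t,\kappa)\le\beta+Ct$, with $C$ independent of $t$ and $\kappa$. Every $P\in\cP(\beta,g_{t,\kappa})$ satisfies the classical tangent inequality
\begin{equation}\label{eq:tangent}
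\psi(t',\kappa')\ge\psi(t,\kappa)+(t'-t)s(P)-(\kappa'^2-\kappa^2)h(P).
\end{equation}
Indeed, consider a cube with a boundary condition. The ratio of the two partition functions is the conditional expectation under $P$ of $\exp\sum[(t'-t)w-(\kappa'^2-\kappa^2)U]$, where the sum is over the pairs with an end in the cube. Apply Jensen's inequality, average over the boundary condition, divide by the volume and let the cube grow.

Next, place translates of $\bp$ along $(L+R)\Z^d$ and move each point by at most $1/\kappa$. For large $\kappa$ the values of $w$ do not change, $\chi=1$ at all the distances, and $\kappa^2U$ stays bounded. Integrating over these configurations gives
\[
\psi(t,\kappa)\ge ts_L-C\log\kappa
\]
for all $t\ge0$ and all large $\kappa$. With $t'=0$ and $\kappa'=\kappa$, \eqref{eq:tangent} yields $s(P)\ge s_L-(\beta+C\log\kappa)/t$.

Now let $t=\tau j$. The $j$ differences $\psi(t,\kappa/2)-\psi(t,\kappa)$, for $\kappa=2^{j+1},\dots,2^{2j}$, have sum at most $\beta+C\tau j$. Let $\kappa_j$ give the smallest one. With $t'=t$ and $\kappa'=\kappa_j/2$, \eqref{eq:tangent} yields $\frac34\kappa_j^2h(P_j)\le\beta+C\tau$. Since $\log\kappa_j\le2j\log2$, the bound on $s(P_j)$ also follows.
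\end{proof}

\subsection{End of the proof}

The radii
\[
M_1=M+M_0+1,\qquad M_2=M_1+R+3\ell\sqrt d+2,\qquad M_3=M_2+9\ell\sqrt d+2
\]
and the number $n_0$ do not depend on $L$. We can therefore choose $L$, with its template, and then $\tau$, so that
\[
Kn_0|B_{2(M_3+1)}|\,\big(s_0\ell^{-d}-s_L+C_1/\tau\big)\le\varepsilon .
\]
Let $P_j$ be any sequence as in Lemma~\ref{lem:thermo}, and write $\kappa=\kappa_j$. We show that
\begin{equation}\label{eq:goal}
\limsup_j|\E_{P_j}\varphi-\E_Q\varphi|\le\Delta+4\varepsilon .
\end{equation}
Since the sequence is arbitrary, $g=g_{\tau j,\kappa_j}$ then satisfies the theorem for large $j$, with $5\varepsilon$ in place of $\varepsilon$. Below, constants do not depend on $j$.

We use two elementary facts about a subset of $\bp$ with at least $d+1$ points. Such a set spans $\R^d$ affinely, by (T1). First, two isometries which differ by at most $\delta$ on this set differ by at most $C\delta$ on $\Gamma$. Second, if its points are moved so that each mutual distance changes by at most a small $\delta$, then the new points are within $C\delta$ of an isometric image of the old ones. For $d+1$ points this holds because the Cholesky factor is a smooth function of the Gram matrix. Each further point is then the solution of a nonsingular linear system.

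\emph{Step 1: $\bX$ is locally close to the template.} The laws $P_j$ live on the space of configurations with hard core $\frac13\min D$, which is compact for the vague topology. Passing to a subsequence, we may assume that $P_j\to P_\infty$ weakly. The functionals $s$ and $h$ are continuous on stationary laws, since the indicator of the unit cube in \eqref{eq:score} can be replaced by a continuous function with compact support and integral one.

By Lemma~\ref{lem:thermo}, $h(P_\infty)=0$. So $P_\infty$ is carried by admissible configurations, and Proposition~\ref{prop:order} gives $P_\infty(G(M_3+1,0))\ge1-\varepsilon$. For each $\delta>0$, the set $G(M_3,\delta)$ is a neighbourhood of $G(M_3+1,0)$ in this space. Hence
\[
\liminf_jP_j\big(G(M_3,\delta)\big)\ge1-\varepsilon .
\]

\emph{Step 2: the displacements are of order $1/\kappa$.} By Lemma~\ref{lem:thermo} and Markov's inequality, there is $H$ such that, with $P_j$-probability at least $1-\varepsilon$, the sum of $U$ over the pairs in $B_{M_3}$ is at most $H^2/\kappa^2$. Suppose that this holds and that $\bX\in G(M_3,\delta)$, with $T$ and $\xi$ as in \eqref{eq:G}. Here $\delta$ is small, depending only on the template and on $U$. Consider a pair of $\bp$ of length less than $R$ whose displaced image lies in $B_{M_3}$. Since $U$ is quadratic near $D$, its length is changed by at most $H/\kappa$.

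Take the blocks $b$ such that $T(b)$ meets $B_{M_2+1}$. They satisfy $T(b^4)\subset B_{M_3-1}$, so they are interior. Apply the second fact to the marked points of each linked pair in $\mathcal V_b$. Apply it also to each $v\in\bp_b$ together with the marked points of the cell of $v^*$. All these sets have diameter less than $R$.

By the first fact, two of these sets which share a cell give isometries within $C/\kappa$ of each other on $\Gamma$. The union of the sets $\mathcal V_b$ is connected, by Lemma~\ref{lem:connected} and because they overlap for neighbouring blocks. So a single isometry $T'$ satisfies $\|T(v+\xi_v)-T'v\|\le H'/\kappa$ for all points $v$ of these blocks, with a constant $H'$.

For small $\delta$ and large $j$, the isometry $T'$ is within $1/2$ of $T$ on $\Gamma$. Then $B_{M_2}\subset T'\Gamma$, and for the other points $v\in\bp$ both $T'v$ and $T(v+\xi_v)$ lie outside $B_{M_2}$. Thus $\bX$ belongs to $G_j=G(M_2,H'/\kappa)$. We have shown that
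\begin{equation}\label{eq:Gj}
\liminf_jP_j(G_j)\ge1-2\varepsilon .
\end{equation}

\emph{Step 3: the displacements have a bounded density at this scale.} Condition on the configuration $\by$ outside $B_{M_1}$. Consider the configurations $\bx\subset B_{M_1}$ with $\bx\cup\by\in G_j$. If there are any, fix an isometry $T$ which appears in \eqref{eq:G} for one of them.

The annulus $B_{M_2-1}\setminus B_{M_1+1}$ contains the image under $T$ of a block, and hence of a dense cell. Let $T'$ appear in \eqref{eq:G} for another such $\bx$. The points of $\by$ coming from this cell then have two labelings by points of $\bp$, and the corresponding distances differ by at most $4H'/\kappa$. The finitely many distances of $\bp$ are distinct, and the cell has at least three points. So the two labelings agree for large $j$. By the first fact, $T'$ is within $C/\kappa$ of $T$ on $\Gamma$. Consequently, for a constant $H''$, every such $\bx$ has the form
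\[
\bx=T(\bp+\xi)\cap B_{M_1},\qquad\|\xi\|\le H''/\kappa,
\]
with the same $T$.

Now move each point of such an $\bx$ by at most $1/\kappa$ inside $B_{M_1}$. All distances involving these points stay within $C/\kappa$ of $D\cup[R,\infty)$. So the values of $w$ and $\chi$ do not change, and $\kappa^2U$ stays bounded. The integrand in \eqref{eq:Z} therefore changes by a bounded factor. Hence $Z_{B_{M_1}}(\by)$ is at least $C^{-1}\kappa^{-dn(\bx)}$ times this integrand at $\bx$. In other words, the conditional density at $\bx$ is at most $C\kappa^{dn(\bx)}$, uniformly in $\by$.

\emph{Step 4: conclusion.} Let $\overline\Phi(\bx)$ be the mean of $\Phi(u,\bx)$ over $u\in B_M$. It depends only on $\bx\cap B_{M_1-1}$, and $\E_{P_j}\overline\Phi=\E_{P_j}\varphi$. By (T3),
\[
\big|\overline\Phi(T(\bp+\xi))-\E_Q\varphi\big|\le\Delta+\varepsilon+\omega(\xi)/|B_M| .
\]
Sort the configurations $\bx$ of Step 3 according to the set $S\subset\bp$ of the labels of their points. For large $j$, the points with labels outside $S$ remain outside $B_{M_1-1}$ under all displacements of size at most $H''/\kappa$. So if $|\overline\Phi(\bx)-\E_Q\varphi|>\Delta+2\varepsilon$, then $\omega(\xi)>\varepsilon|B_M|$ for every $\xi$ with $\|\xi\|\le H''/\kappa$ which extends $(\xi_v)_{v\in S}$.

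There are at most $2^{n(\bp)}$ sets $S$. By the density bound,
\[
P_j\big(G_j\cap\{|\overline\Phi-\E_Q\varphi|>\Delta+2\varepsilon\}\big)
\le C\,\frac{|\{\xi:\|\xi\|\le H''/\kappa,\ \omega(\xi)>\varepsilon|B_M|\}|}{|\{\xi:\|\xi\|\le H''/\kappa\}|}.
\]
The right-hand side tends to $0$ by (T4). Together with \eqref{eq:Gj}, this proves \eqref{eq:goal}. \qed

\section{Auxiliary lemmas}\label{app:aux}

The first lemma is the classical existence of the pressure, with the uniformity that we need.

\begin{lemma}\label{lem:pressure}
Let $\lambda$ be locally stable and of finite range, with $\lambda(0,\emptyset)>0$. There is $\psi\in(0,\infty)$ such that $\log Z_A(\by)=\psi|A|+o(|A|)$ as $|A|\to\infty$. This holds uniformly over the allowed boundary conditions $\by$, and over the sets $A$ which are balls or unions of a bounded number of cells of a cubic grid.
\end{lemma}

\begin{proof}
Let $\bar\lambda$ be the bound and $R_0$ the range. If $A'\subset A$ is at distance more than $R_0$ from $A^c$, then
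\[
Z_{A'}(\emptyset)\le Z_A(\by)\le e^{\bar\lambda|A\setminus A'|}Z_{A'}(\emptyset).
\]
The upper bound is obtained by inserting the points of $A'$ first in \eqref{eq:Z}. Fix $c>0$, and take for $A'$ a union of cubes of side $c$ placed along $(c+2R_0)\Z^d$. We can use $(1-o(1))|A|/(c+2R_0)^d$ such cubes, and they do not interact. Put $\psi_c=(c+2R_0)^{-d}\log Z_{[0,c]^d}(\emptyset)>0$. Then
\[
\psi_c-o(1)\le\frac{\log Z_A(\by)}{|A|}\le\psi_c+\bar\lambda\Big(1-\frac{c^d}{(c+2R_0)^d}\Big)+o(1).
\]
It remains to let $c\to\infty$.
\end{proof}

The second lemma is a variant of the results of \cite{BK} and \cite{GGTZ}, and its proof follows their ideas. We include it because we do not assume that the distances of $\by$ are distinct.

\begin{lemma}\label{lem:rigid}
Let $d\ge2$ and let $\bp$ satisfy (T1). Let $\by\subset\R^d$ be a finite set with at least $d+3$ points, all of whose distances are distances of $\bp$. Then $\by\subset T\bp$ for exactly one isometry $T$.
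\end{lemma}

\begin{proof}
The distances of $\bp$ are distinct. So there is a unique map $\sigma$ which sends each pair of $\by$ to a pair of $\bp$ of the same length.

Consider a minimal set of pairs of $\bp$ whose squared lengths are algebraically dependent over $\mathbb Q$, and view it as a graph. By (T1), a relation between these squared lengths holds identically in the coordinates. Suppose that a vertex has degree $j$ with $1\le j\le d$. Moving this vertex alone, its $j$ squared lengths fill an open set, because any $d+1$ points of $\bp$ are affinely independent. So the coefficients of the relation, seen as a polynomial in these $j$ variables, vanish at the other squared lengths. This contradicts minimality. Thus all degrees are at least $d+1$. It follows that a dependent set of at most $\binom{d+2}2$ pairs consists of all the pairs of $d+2$ points.

Take $d+2$ points of $\by$. Their Cayley--Menger determinant vanishes. In this determinant, replace the squared length of each pair $e$ by an indeterminate attached to $\sigma(e)$. The resulting polynomial is not zero, since setting all indeterminates to $1$ gives the determinant of a regular simplex in $\R^{d+1}$. Hence $\sigma$ maps the pairs of these points bijectively onto the pairs of $d+2$ points of $\bp$. As $d+2\ge4$, the map $\sigma$ is injective.

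Now let $\by'\subset\by$ have $d+3$ points. For $z\in\by'$, let $\bq_z\subset\bp$ be the set associated with $\by'\setminus z$. Fix $z\ne z'$. By injectivity, $\bq_z$ and $\bq_{z'}$ share exactly $\binom{d+1}2$ pairs. So $\bq=\bq_z\cup\bq_{z'}$ has $d+3$ points. For a third point $z''$, all pairs of $\by'\setminus z''$ except possibly $\{z,z'\}$ are mapped into $\bq$, and so $\bq_{z''}\subset\bq$.

Hence there is a bijection $\pi:\by'\to\bq$ with $\bq_u=\bq\setminus\pi(u)$ for all $u\in\by'$. The pair $\sigma\{u,v\}$ lies in $\bq_{u'}$ for every $u'\ne u,v$, so it equals $\{\pi(u),\pi(v)\}$. Thus $\pi$ preserves distances and extends to an isometry.

Finally, $\pi(u)$ is the common point of $\sigma\{u,v\}$ and $\sigma\{u,v'\}$ for $v\neq v'$. So two sets $\by'$ sharing $d+2$ points give the same $\pi$ on these points, and hence the same isometry. Exchanging one point at a time shows that all sets $\by'$ give the same isometry, whose inverse is the required $T$. Any other such $T$ induces the same $\sigma$, and hence the same $\pi$. This proves uniqueness.
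\end{proof}

\end{document}
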